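# Pareto Pruning with Few Objectives: Rankings, Approximation, and ETH-Tight Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto pruning asks for $k$ out of $n$ Pareto optimal solutions that represent the whole front well. Boehmer and Wittmann proved it NP-hard for three cardinal objectives under three measures: uniformity, coverage, and directed coverage. They left open the case of a fixed number of ordinal objectives.

We settle this case. For every fixed number $d\ge3$ of ordinal objectives and every $\varepsilon>0$, all three problems are NP-hard to approximate within $2-\varepsilon$, even if no ranked alternative is dominated. For uniformity and coverage, this matches the greedy algorithm.

We also determine the cost of exact pruning for every fixed $d\ge 3$. Uniformity and coverage can be optimized in time $n^{O(k^{1-1/(d-1)})}$. Directed coverage can be optimized in time $n^{O(\sqrt k)}$ for $d=3$, and by brute force in time $n^{O(k)}$ for $d\ge4$. Under the Exponential Time Hypothesis (ETH), all these exponents are optimal up to constant factors, for cardinal and for ordinal objectives.

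## 1 Introduction

When several objectives compete, an optimization problem usually has more Pareto optimal solutions than a decision maker can inspect. *Pareto pruning* condenses them into a slate of $k$ solutions, chosen to optimize a quality measure. Uniformity rewards slates whose members are far apart, and coverage rewards slates that come close to every solution [Sayın, 2000]. Directed coverage charges a slate only for the objectives in which an omitted solution beats its representative [Boehmer and Wittmann, 2025].

With two objectives, all three measures can be optimized in polynomial time [Vaz et al., 2015; Boehmer and Wittmann, 2025]. With three objectives, Tao et al. [2009] proved NP-hardness of Euclidean coverage, and Boehmer and Wittmann [2025] proved NP-hardness of all three measures under the Manhattan distance. These results do not say how well the problems can be approximated, or whether exhaustive search can be avoided for small slates.

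They also rely on freely chosen scores. If the objectives are rankings, such as those of three evaluators, then every rank must be occupied, and distances can no longer be prescribed. Here Boehmer and Wittmann obtained hardness using an unbounded number of rankings and dominated dummy alternatives. They posed the case of a fixed number of rankings as an open problem.

### 1.1 Our Contributions

We strengthen the hardness theorems of Boehmer and Wittmann for three objectives in three ways: from scores to rankings, from exact to approximate optimization, and from NP-hardness to running time bounds that are tight under ETH. Table 1 gives an overview.

In Section 3.2, we find the optimal exponent, under ETH and up to constant factors, for each measure and each fixed $d\ge3$. For uniformity and coverage it grows gradually with $d$. For directed coverage it jumps from $\sqrt k$ at three objectives to $k$ at four.

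In Section 3.3, we show how to simulate $d\ge 3$ cardinal objectives by $d$ rankings in which every alternative is Pareto optimal. This yields our main result, NP-hardness of $(2-\varepsilon)$-approximation for three rankings. It also carries the ETH lower bounds over to rankings, and shows that rankings and scores admit the same constant approximation ratios up to an arbitrarily small loss.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$-th unit vector. A *front* is a finite set $A\subseteq\mathbb Q^d$ of *alternatives* such that, for all distinct $a,b\in A$, some objective $i$ has $a_i>b_i$. We put $n=|A|$. A front is a *ranking instance* if each coordinate is a bijection from $A$ to $[n]$. Ranking instances are exactly the ordinal instances without dominated alternatives, so hardness for them implies hardness for ordinal objectives.

Let $\|x\|=\sum_i|x_i|$ and $\|x\|_+=\sum_i\max(x_i,0)$. If the entries of $x$ sum to zero, then $\|x\|=2\|x\|_+$. A *$k$-slate* is a set $S\subseteq A$ of size $k$. Its uniformity (for $k\ge2$), coverage, and directed coverage are

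$$I_U(S)=\min_{s\ne t\in S}\|s-t\|,\qquad I_C(S)=\max_{a\in A}\min_{s\in S}\|a-s\|,\qquad I_{DC}(S)=\max_{a\in A}\min_{s\in S}\|a-s\|_+ .$$

Given $A$ and $k$, *Uniformity Pareto Pruning* maximizes $I_U$. *Coverage* and *Directed Coverage Pareto Pruning* minimize $I_C$ and $I_{DC}$, respectively. Given a threshold, we say that $s$ *covers* $a$ if $\|a-s\|$, or $\|a-s\|_+$ for directed coverage, is at most the threshold.

Throughout, $d$ is fixed and hidden constants may depend on it. Running times omit factors polynomial in the encoding length. ETH is the hypothesis that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$.

## 3 Algorithmic Analysis

We first recall the relevant geometric work, and then treat cardinal and ordinal objectives. Full proofs are in the appendix.

| Measure | Objectives | Optimal exponent of $n$ (ETH) | Best ratio (P $\ne$ NP) |
|---|---|---|---|
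| Uniformity | fixed $d\ge3$ | $\Theta(k^{1-1/(d-1)})$ [Pr. 2, Th. 7] | $2^\dagger$ [Th. 6] |
| Coverage | fixed $d\ge3$ | $\Theta(k^{1-1/(d-1)})$ [Pr. 2, Th. 7] | $2^\dagger$ [Th. 6] |
| Dir. coverage | $d=3$ | $\Theta(\sqrt k)$ [Th. 3, Th. 7] | at least $2$ [Th. 6] |
| Dir. coverage | fixed $d\ge4$ | $\Theta(k)$ [Th. 7] | at least $2$ [Th. 6] |

*Table 1: Each entry holds both for cardinal objectives and for ranking instances. The upper bounds marked $\dagger$ are due to Ravi et al. [1994] for uniformity and Gonzalez [1985] for coverage.*

### 3.1 Connections to Computational Geometry

Coverage and uniformity are the discrete $k$-center and dispersion problems restricted to fronts. In $\mathbb R^d$, Agarwal and Procopiuc [2002] solve $k$-center in time $n^{O(k^{1-1/d})}$. Marx and Sidiropoulos [2014] showed that this exponent is optimal under ETH for packing Euclidean unit balls, and Chitnis and Saurabh [2022] did so for Euclidean discrete $k$-center. Marx and Pilipczuk [2015] obtain $n^{O(\sqrt k)}$ algorithms by guessing a separator in the Voronoi diagram of an optimal solution. Bringmann et al. [2017] use a related method to maximize hypervolume with three objectives.

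Approximation gaps in the plane are classically produced by drawing subdivided planar graphs [Feder and Greene, 1988; see also Clark et al., 1990]. Like Boehmer and Wittmann, we use the *triangular grid*. Its vertices are the points of $\mathbb Z^3$ with coordinate sum zero, and $x,y$ are adjacent if $\|x-y\|_+=1$. Distinct nonadjacent vertices have $\|x-y\|_+\ge2$. The first half of the next lemma is Lemma 3.1 of Bringmann et al. [2017], and their method also gives the second.

**Lemma 1.** *Independent Set and Dominating Set are NP-hard on induced subgraphs of the triangular grid, given by polynomially bounded coordinates.*

### 3.2 Cardinal Objectives

Projecting a front along $(1,\dots,1)$ distorts Manhattan distances by only a constant factor. We can therefore decompose the instance in $d-1$ dimensions, by shifting a grid as Marx and Sidiropoulos do, while still evaluating the true distances.

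**Proposition 2.** *For every fixed $d\ge3$, Uniformity and Coverage Pareto Pruning can be solved in time $n^{O(k^{1-1/(d-1)})}$.*

This argument fails for directed coverage, where an alternative can cover others that are arbitrarily far away. However, a front contains no point that dominates $s$, so we may reshape the region covered by $s$ at such points. For three objectives, we find a shape whose translates have an upper envelope with connected cells. Planar separators then apply.

**Theorem 3.** *For three objectives, Directed Coverage Pareto Pruning can be solved in time $n^{O(\sqrt k)}$.*

For the matching lower bounds, we construct a lattice in the hyperplane $\sum_i x_i=0$ whose shortest vectors are exactly its $d-1$ basis vectors and their negatives. This lattice can host gadgets in the style of Marx and Sidiropoulos and of Chitnis and Saurabh. With four objectives, directed coverage can moreover test all pairs from two groups of choices, using two objectives for each group. This parallels the lower bound of Marx and Pilipczuk for covering points with thin horizontal and vertical rectangles.

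**Theorem 4.** *Assume ETH, fix $d\ge3$, and let $f$ be computable.*

1. *None of the three pruning problems with $d$ objectives can be solved in time $f(k)\,n^{o(k^{1-1/(d-1)})}$.*
2. *If $d\ge4$, Directed Coverage Pareto Pruning with $d$ objectives cannot be solved in time $f(k)\,n^{o(k)}$.*

### 3.3 Ordinal Objectives

To turn scores into ranks, we must fill all unused ranks with new alternatives. These have to be Pareto optimal, so they take part in the pruning problem. To preserve a gap between two thresholds $r$ and $R$, they must use the same number of slate positions at both thresholds. We achieve this by grouping them into small clusters that are far apart in *both* directions of $\|\cdot\|_+$. The clusters are ordered by reading a hexagonal piece of the triangular grid along its three axes.

**Theorem 5.** *Fix $d\ge3$. Let $P\subseteq\{0,\dots,W\}^d$ be a front, let $r\le R$ and $M$ be positive integers, and put $\delta=1/M$. In time polynomial in $|P|,W,R,M$, one can compute a positive integer $L$ and a ranking instance with $d$ objectives, partitioned as*

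$$A=\{\hat p:p\in P\}\cup K_1\cup\dots\cup K_c,\qquad c=O(W/r+R^2/r^2),$$

*such that the following hold for both $\rho=\|\cdot\|$ and $\rho=\|\cdot\|_+$:*

1. *$|\rho(\hat p-\hat q)-L\rho(p-q)|\le L\delta$ for all $p,q\in P$;*
2. *$\rho(a-b)\le L(r+\delta)$ if $a,b$ lie in the same cluster $K_j$;*
3. *$\rho(a-b)\ge L(R-\delta)$ if $a,b$ lie in different parts of the partition.*

Applying this to the instances of Lemma 1 answers the question of Boehmer and Wittmann.

**Theorem 6.** *For every fixed $d\ge3$ and $\varepsilon\in(0,1]$, Uniformity, Coverage, and Directed Coverage Pareto Pruning are NP-hard to approximate within $2-\varepsilon$, even on ranking instances with $d$ objectives.*

The instances behind Theorem 4 need only $O(k)$ clusters, so their exponents are preserved.

**Theorem 7.** *Under ETH, both lower bounds of Theorem 4 hold on ranking instances with $d$ objectives.*

Finally, rounding extends the simulation to arbitrary scores.

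**Proposition 8.** *Fix $d\ge3$, a rational $\alpha\ge1$, an $\varepsilon>0$, and one of the three measures. A polynomial-time $\alpha$-approximation for ranking instances with $d$ objectives yields a polynomial-time $(\alpha+\varepsilon)$-approximation for all fronts with $d$ objectives.*

## 4 Discussion

From three objectives on, replacing scores by rankings improves neither the approximation threshold of Pareto pruning nor, under ETH, the order of the exponent of exact algorithms. The choice of measure does matter: under ETH, directed coverage is harder to optimize exactly than the other two measures for every fixed $d\ge4$.

We have not determined the best approximation ratio for directed coverage. The greedy 2-approximation needs a symmetric distance, so our lower bound may not be tight for this measure. By Proposition 8, it suffices to study the question for cardinal objectives. It would also be interesting to know whether structured rankings, such as single-peaked ones, make pruning tractable.

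## A The Triangular Grid

**Proof of Lemma 1.** Both problems are NP-hard on planar graphs of maximum degree three [Garey and Johnson, 1979]. We use two standard facts. Subdividing an edge twice raises the independence number by exactly one, and subdividing it three times raises the domination number by exactly one. It thus suffices to realize, as an induced subgraph of the grid, a subdivision in which every edge has become a path of length $1$ modulo $6$.

Identify $(x,y,-x-y)$ with $(x,y)$. The grid is then $\mathbb Z^2$ with steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Negation and the swap of coordinates are automorphisms. Draw the graph in a square grid of polynomial size [Tamassia and Tollis, 1989], scale by $50$, and take all integer points of the drawing.

The only unwanted adjacencies occur next to points of $(50\mathbb Z)^2$. They join the east and north neighbors, or the west and south neighbors. At most three of these four neighbors are present. By symmetry, we may assume that the point is $(0,0)$, that east and north are present, and that south is absent. Replace $(1,0)$ by $(1,-1)$ and $(2,-1)$. This detour removes the unwanted adjacency and creates no other.

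In the middle of a straight segment, the same detour keeps the path induced and lengthens it by one. Up to five such detours per edge, at positions $10,15,\dots,30$ of a segment of length $50$, give the required residue. ∎

## B Algorithms for Cardinal Objectives

We may assume $k<n$. The optimum is then one of $O(n^2)$ positive distances, so it suffices to decide whether a given threshold $r>0$ can be attained. A cover with fewer than $k$ alternatives can be padded to a $k$-slate. Put $D=d-1$ and $\pi(x)=(x_1-x_d,\dots,x_D-x_d)$.

### B.1 Uniformity and Coverage

**Proof of Proposition 2.** The difference $v$ of two alternatives has a nonnegative and a nonpositive entry. Hence $\|v\|_\infty\le\max_iv_i-\min_iv_i\le2\|\pi(v)\|_\infty$, and so

$$\|\pi(v)\|_\infty\le\|v\|\le2d\,\|\pi(v)\|_\infty .$$

Partition $\mathbb R^D$ into half-open cubical *cells* of side $r/(2d)$, and assign each alternative to the cell of its projection. Alternatives in one cell are at distance less than $r$. Call two cells *neighbors* if their indices differ by at most $2d$ in each coordinate. Every cell has $q=(4d+1)^D$ neighbors, including itself. Alternatives at distance at most $r$ lie in neighboring cells.

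Suppose more than $qk$ cells are nonempty. Then no $k$-slate has coverage at most $r$, and greedily picking $k$ pairwise non-neighboring nonempty cells gives uniformity above $r$. So assume that at most $qk$ cells are nonempty.

A set of uniformity at least $r$ has at most one member per cell. A minimum cover has at most $q$ members per cell, as otherwise we could replace them by one alternative from each nonempty neighbor. Introduce one variable for each nonempty cell, ranging over the $n^{O(1)}$ subsets of at most $q$ of its alternatives. Feasibility is expressed by one constraint per cell, involving only its neighbors. The constraint says that the alternatives of the cell are covered, or, for uniformity, that those selected are at distance at least $r$ from all other selected alternatives. We minimize or maximize, respectively, the number of selected alternatives.

Group the cells into cubical *blocks* with $4d$ cells per side. Two cells in a common constraint have block indices differing by at most one in each coordinate. Let $s=\lceil k^{1/D}\rceil$. For each axis, choose a residue modulo $s$ such that at most $qk/s$ nonempty cells have a block index with that residue. Let $X$ consist of all these cells, so $|X|\le Dqk/s$.

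After deleting $X$, each component of the constraint graph fits in a box with fewer than $s$ blocks per side. Sweeping this box with two consecutive layers of blocks gives a path decomposition with bags of size $O(s^{D-1})$. Concatenate these decompositions and add $X$ to every bag. The bags now have size $O(k^{1-1/D})$, and dynamic programming over them takes time $n^{O(k^{1-1/D})}$. ∎

### B.2 Directed Coverage with Three Objectives

Scale so that $r=1$, and let

$$B=\{x\in\mathbb R^3: x_i\le1\text{ and }x_i+x_j\le1\text{ for all }i\ne j\}.$$

This polyhedron has six facets and is closed under decreasing coordinates. For $a,s\in A$, the vector $a-s$ has at most two positive entries. Therefore $s$ covers $a$ if and only if $a\in s+B$.

**Lemma 9.** *Let $U$ be a finite union of translates of $B$. Then $\partial B\setminus U$ is path-connected or empty. The same holds for $F\setminus U$ whenever $F$ is a facet of $B$ or the relative interior of a facet.*

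*Proof.* Let $o=(\frac12,\frac12,\frac12)$, and let $Y\subseteq\partial B$ be the tree formed by the three *legs* from $o$ to $e_1,e_2,e_3$. The first leg consists of the points $y(\lambda)=(1-\lambda,\lambda,\lambda)$ with $0\le\lambda\le\frac12$.

We first show that $Y\setminus(t+B)$ is connected or empty for each $t\in\mathbb R^3$. We have $y(\lambda)\in t+B$ if and only if $t_1+t_2\ge0$, $t_1+t_3\ge0$, and

$$-t_1\le\lambda\le\min\{1+t_2,\ 1+t_3,\ (1+t_2+t_3)/2\}.$$

Under the first two conditions, the upper bound is at least $\frac12-t_1$, so this interval has length at least $\frac12$. Thus $t+B$ either misses the leg or meets it in a segment containing one of its ends. By symmetry, this holds for all three legs.

If $o\notin t+B$, only segments at the tips are removed. If $o\in t+B$, then $t_i+t_j\ge0$ for all $i\ne j$, so $t_i\ge0$ for at least two indices $i$. The two corresponding legs are removed entirely, and the third loses a segment containing $o$. In both cases the rest is connected or empty.

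Each facet $F$ meets $Y$ in a single tip or in two legs. An intersection of connected subsets of a tree is connected or empty. Hence this is true of $Y\setminus U$ and of $(Y\cap F)\setminus U$.

Next, every $p\in F$ satisfies $p\le y$ coordinatewise for some $y\in Y\cap F$. Up to symmetry, there are two cases. On the facet $x_1=1$ we have $p\le e_1$. On the facet $x_1+x_2=1$ with $p_1\ge p_2$, we have $0\le p_2\le\frac12$ and $p_3\le1-p_1=p_2$, so $p\le y(p_2)$. The segment from $p$ to $y$ lies in $F$. If $p\notin U$, the segment avoids $U$, because $U$ is closed under decreasing coordinates. This proves the claim for $\partial B$ and for facets.

Finally, $U$ is closed. A path in $F\setminus U$ between relative interior points can therefore be pushed slightly into the relative interior of $F$ while still avoiding $U$. ∎

For $s\in A$, let $B_s=s+\eta_s(1,1,1)+B$, where the $\eta_s$ are distinct positive rationals. We choose them so small that $B_s\cap A=(s+B)\cap A$ and that all $6n$ facet planes are distinct. Then

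$$x\in B_s\iff x_3\le h_s(\pi(x)),$$

where $h_s$ is the minimum of six affine functions on $\mathbb R^2$, one per facet. All $6n$ affine functions are distinct.

Let $\mathcal L$ be the arrangement of the lines on which two of these functions agree. Let $T$ be a triangle whose interior contains $\pi(A)$ and all vertices of $\mathcal L$, and let $T'$ be a triangle whose interior contains $T$. Let $\Omega$ consist of the vertices of $\mathcal L$, the points where its lines cross $\partial T$, and the corners of $T$ and $T'$. Then $|\Omega|=O(n^4)$.

We use the following form of the cycle separator theorem [Miller, 1986]. Suppose a plane triangulation with $N$ vertices has nonnegative face weights, none above a quarter of the total. Then some simple cycle with $O(\sqrt N)$ edges has at most three quarters of the weight on each side.

**Lemma 10.** *Let $S\subseteq A$ be an inclusion-minimal cover of a set $A'\subseteq A$, with $\kappa=|S|\ge4$. There are a simple polygon $\gamma$ with $O(\sqrt\kappa)$ vertices, all in $\Omega$, and a partition $S=Z\cup S_1\cup S_2$ with $|Z|=O(\sqrt\kappa)$ and $|S_1|,|S_2|\le3\kappa/4$, with the following property. Each $a\in A'$ not covered by $Z$ is covered by $S_1$ if $\pi(a)$ is inside $\gamma$, and by $S_2$ otherwise.*

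*Proof.* Let $g=\max_{s\in S}h_s$. For $s\in S$, call a point of $\partial B_s$ *exposed* if it lies in no $B_t$ with $t\in S\setminus\{s\}$. The exposed points project onto the open set where $h_s>h_t$ for all such $t$. By Lemma 9, this set is connected. Let $C_s$ be its intersection with the interior of $T$.

The set $C_s$ is connected as well. Indeed, the projected set is a union of faces of $\mathcal L$ of dimensions $0$, $1$, and $2$. Since $T$ contains all vertices of $\mathcal L$ in its interior, clipping leaves every face nonempty and convex and preserves all incidences.

*The envelope has linear size.* For each facet of each $B_s$ with $s\in S$, project the exposed part of its relative interior. By Lemma 9, this gives at most $6\kappa$ connected open sets. The function $g$ is affine on each of them, and together they contain every point off the lines of $\mathcal L$. So if $\Gamma$ is the set where $g$ is not locally affine, then $\mathbb R^2\setminus\Gamma$ has at most $6\kappa$ components.

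The set $\Gamma$ is a union of closed edges of $\mathcal L$. Two distinct affine functions agree on at most a line, so $\Gamma$ has no dead ends and does not turn at points of degree two. It is thus a plane graph whose edges are segments, rays, or lines, and whose vertices have degree at least three. Euler's formula, with one extra vertex at infinity, shows that $\Gamma$ has $O(\kappa)$ vertices and edges.

*The separator.* Clip $\Gamma$ to $T$, add $\partial T$ and $\partial T'$, and triangulate with straight edges and no further vertices. The result has $O(\kappa)$ vertices, all in $\Omega$. On each triangle in $T$, the function $g$ equals one of the $6n$ affine functions. Call the alternative $s$ to which this function belongs the *owner* of the triangle. Interior points of the triangle off the lines of $\mathcal L$ lie in $C_s$. By continuity, $g=h_s$ on the closed triangle.

By minimality, each $s\in S$ is the only member of $S$ covering some $a\in A'$. Then $\pi(a)\in C_s$, so $C_s$ is nonempty and $s$ owns a triangle. Give weight one to one triangle of each owner and weight zero to all other faces. Let $\gamma$ be a cycle separator. For each edge of $\gamma$ contained in $T$, put into $Z$ the owner of an incident triangle in $T$.

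At each point of $\gamma$ in the interior of $T$, we have $g=h_z$ for some $z\in Z$. Hence $\gamma$ avoids $C_s$ for all $s\in S\setminus Z$. Put such an $s$ into $S_1$ if the connected set $C_s$ is inside $\gamma$, and into $S_2$ otherwise. Its weighted triangle lies on the same side, so $|S_1|,|S_2|\le3\kappa/4$.

Now let $a\in A'$ not be covered by $Z$. Since $a_3\le g(\pi(a))$, the point $\pi(a)$ is not on $\gamma$. The union of the sets $C_s$ is dense in $T$, so $\pi(a)$ lies in the closure of some $C_s$. Then $h_s(\pi(a))=g(\pi(a))$, so $s$ covers $a$. In particular $s\notin Z$, and $C_s$ lies on the same side of $\gamma$ as $\pi(a)$. ∎

**Proof of Theorem 3.** We describe a procedure that, given $A'\subseteq A$ and $\kappa$, returns a minimum cover of $A'$ whenever a cover of size at most $\kappa$ exists. It first tries all subsets of $A$ of size at most three. If $\kappa\ge4$, it also tries all $n^{O(\sqrt\kappa)}$ pairs $(\gamma,Z)$ within the size bounds of Lemma 10. For each pair, it discards the alternatives covered by $Z$, splits the rest along $\gamma$, and recurses on both parts with parameter $\lfloor3\kappa/4\rfloor$. If both calls succeed, their outputs together with $Z$ cover $A'$. The procedure returns the smallest cover found.

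Correctness follows from Lemma 10 by induction. The running time satisfies $t(\kappa)\le n^{O(\sqrt\kappa)}\,t(\lfloor3\kappa/4\rfloor)$. The exponents form a geometric series, so $t(k)=n^{O(\sqrt k)}$. ∎

## C Lower Bounds for Cardinal Objectives

Both reductions below have the following property, which we need for Theorem 7.

> $(*)$ After a translation, the front lies in $\{0,\dots,W\}^d$. The threshold $\theta\ge2$ is an integer polynomial in the size of the source instance, and $W=O(k\theta)$.

### C.1 Proof of Theorem 4, Part 1

Let $D=d-1\ge2$. An instance of *$D$-dimensional geometric $\le$-CSP* consists of a finite set $V\subseteq\mathbb Z^D$, an integer $\Delta$ given in unary, and nonempty sets $R_z\subseteq[\Delta]^D$ for $z\in V$. One must choose $t(z)\in R_z$ so that $t(z)_j\le t(z+e_j)_j$ whenever $z,z+e_j\in V$. Under ETH, instances $\mathcal I$ cannot be decided in time $f(|V|)\,|\mathcal I|^{o(|V|^{1-1/D})}$ [Marx and Sidiropoulos, 2014; see also Chitnis and Saurabh, 2022, Theorem 5 and Remark 6]. Replacing each value $x$ by $\Delta+1-x$ gives the same bound with $\ge$ in place of $\le$. By shrinking runs of empty layers, we may assume $V\subseteq[2|V|]^D$. We set $k=|V|$.

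**The lattice.** For $z\in\mathbb Z^D$ with coordinate sum $\sigma$, let

$$\Lambda(z)=(2Dz_1-\sigma,\ \dots,\ 2Dz_D-\sigma,\ -D\sigma).$$

This map is linear, and its values have coordinate sum zero. The $j$-th entry of $\Lambda(e_j)$ is $2D-1$, and all its other entries are at most $-1$.

If $z\notin\{0,\pm e_1,\dots,\pm e_D\}$, then $\|\Lambda(z)\|_+\ge2D$. To see this, assume $\sigma\ge0$ by symmetry. It suffices to find an entry of absolute value at least $2D$. If $\sigma\ge2$, take the last entry. If $\sigma=1$, take an index with $z_i\le-1$. If $\sigma=0$, take an index with $z_i\ge1$.

Put $Q=D(2\Delta+1)+1$ and $\tau=(2D-1)Q$. For a *site* $z\in\mathbb Z^D$ and $t\in\{0,\dots,2\Delta+1\}^D$, let

$$p(z,t)=Q\Lambda(z)+\Big(t_1,\dots,t_D,-\sum_jt_j\Big).$$

These points have coordinate sum zero. Any set of them is therefore a front, on which $\|\cdot\|_+$ is symmetric and equals $\frac12\|\cdot\|$. The difference $w$ of the second summands of two points satisfies $\|w\|_\infty\le\|w\|_+\le Q-1$. This gives three facts about directed distances:

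- Points at the same site are at distance less than $\tau$.
- For adjacent sites, $\|p(z+e_j,t')-p(z,t)\|_+=\tau+t'_j-t_j$, since only the $j$-th entry is positive.
- All other pairs are at distance at least $2DQ-(Q-1)>\tau$.

**Uniformity.** Take the points $p(z,t)$ with $z\in V$ and $t\in R_z$. A $k$-slate has $I_U\ge2\tau$ if and only if it contains one point $p(z,t(z))$ per site and $t(z)_j\le t(z+e_j)_j$ for all adjacent sites. Such slates are exactly the solutions of the $\le$-CSP.

**Coverage and directed coverage.** Start from the $\ge$-CSP, and use threshold $\tau$ for $I_{DC}$, or equivalently $2\tau$ for $I_C$. Each $z\in V$ receives the *candidates* $p(2z,2t)$ with $t\in R_z$. Each pair $z,z+e_j\in\mathbb Z^D$ with at least one member in $V$ receives a *link*, consisting of points

$$q_\ell=p\big(2z+e_j,\ (2\ell+1)e_j\big).$$

We include all $\ell\in\{0,\dots,\Delta\}$ if both members are in $V$. We include only $\ell=0$ if just $z\in V$, and only $\ell=\Delta$ if just $z+e_j\in V$.

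By the three facts, $q_\ell$ is covered by exactly the following points: those of its own link, the candidates $p(2z,2t)$ with $t_j>\ell$, and the candidates $p(2z+2e_j,2t')$ with $t'_j\le\ell$. Suppose we select one candidate for each $z\in V$. This covers all candidates and all one-point links. A full link is covered if and only if no $\ell$ satisfies $t_j\le\ell<t'_j$, that is, if and only if $t_j\ge t'_j$. So such a selection is a cover exactly when it solves the CSP.

It remains to show that every cover of size $k$ has this form. Charge each $z\in V$ one unit for each of its selected candidates, and half a unit for each selected point in its $2D$ links. The total charge is at most $k=|V|$. Each of these links contains a point, $q_0$ or $q_\Delta$, that only the link itself or a candidate of $z$ can cover. If $z$ has no selected candidate, its charge is therefore at least $D\ge2$. All charges are thus at least one, and hence exactly one. So each $z$ has exactly one selected candidate.

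All coordinates have absolute value $O(kQ)$, so $(*)$ holds. The reductions take polynomial time and $k=|V|$, which proves Part 1. ∎

### C.2 Proof of Theorem 4, Part 2

It suffices to treat $d=4$, since we can append constant coordinates. Under ETH, one cannot decide in time $f(\kappa)\,\nu^{o(\kappa)}$ whether a graph on $[\nu]$ has a clique of size $\kappa$ [Chen et al., 2006].

For $i,j\in[\kappa]$ and $u,v\in[\nu]$, call $(i,u,j,v)$ *forbidden* if $i=j$ and $u\ne v$, or if $i\ne j$ and $uv$ is not an edge. A clique of size $\kappa$ exists if and only if there are $x,y\in[\nu]^\kappa$ such that no $(i,x_i,j,y_j)$ is forbidden.

Put $Q=2\nu+2$ and $U=10\kappa+10$. For $i\in[\kappa]$ and $t\in[\nu]$, create the *row points*

$$\begin{aligned}
a_i(t)&=Q\,(10i,\ 3-10i,\ U,\ U+3)+(-t,\,0,\,t,\,0),\\
b_i(t)&=Q\,(10i+3,\ -10i,\ U+3,\ U)+(0,\,t,\,0,\,-t),\\
c_i(t)&=Q\,(10i-1,\ -1-10i,\ U+1,\ U+1)+(0,\,0,\,t+1,\,-t).
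\end{aligned}$$

Create *column points* $a'_j(t),b'_j(t),c'_j(t)$ from these by exchanging the first two coordinates with the last two. For each forbidden tuple, create the *conflict point*

$$q(i,u,j,v)=Q\,(10i+1,\ 1-10i,\ 10j+1,\ 1-10j)+(1-u,\,1+u,\,1-v,\,1+v).$$

We ask for a slate of size $k=4\kappa$ with $I_{DC}\le Q$. Property $(*)$ holds.

Call the vector multiplied by $Q$ the *coarse part* of a point. Points with the same coarse part form a *group*. Entries of the second summands differ by less than $Q$. So a coarse lead of one in some coordinate gives a positive lead, and a coarse lead of two gives a lead above $Q$. The coarse parts compare as follows, and symmetrically for columns.

- Among row and conflict points with different indices $i$, each leads the other by at least six in coordinate 1 or 2.
- Each row point leads every column point and every conflict point by at least seven in coordinate 3.
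- For equal $i$, group $a_i$ leads $b_i$ and $c_i$ by at least three in coordinate 2. Group $b_i$ leads $a_i$ and $c_i$ by at least three in coordinate 1.
- Group $c_i$ leads $a_i$ in coordinate 3 and $b_i$ in coordinate 4. A conflict point with index $i$ leads $a_i$ and $c_i$ in coordinate 1, and $b_i$ in coordinate 2.

Points within a group have equal coordinate sums. Together with the comparisons, this shows that we have a front. The comparisons also show that a point in one of the $4\kappa$ groups $a_i,b_i,a'_j,b'_j$ can be covered only from its own group. Any member of such a group covers all of it. So a cover of size $k$ consists of exactly one point from each of these groups.

Let $a_i(x_i)$ and $b_i(\bar x_i)$ be the selected row points. No other selected point can cover $c_i(\ell)$, and

$$\|c_i(\ell)-a_i(x_i)\|_+=Q+\ell+1-x_i,\qquad\|c_i(\ell)-b_i(\bar x_i)\|_+=Q+\bar x_i-\ell .$$

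Hence all $c_i(\ell)$ are covered if and only if $\bar x_i\le x_i$. For $q=q(i,u,j,v)$, we have

$$\|q-a_i(x_i)\|_+=Q+1+x_i-u,\qquad\|q-b_i(\bar x_i)\|_+=Q+1+u-\bar x_i .$$

Hence a selected row point covers $q$ if and only if $x_i<u$ or $\bar x_i>u$. The same statements hold for the selected column points $a'_j(y_j)$ and $b'_j(\bar y_j)$.

In a cover we thus have $\bar x\le x$ and $\bar y\le y$. A conflict point $q(i,x_i,j,y_j)$ would then be uncovered, so none exists, and the graph has a clique of size $\kappa$. Conversely, if $x,y$ avoid all forbidden tuples, then choosing $\bar x=x$ and $\bar y=y$ gives a cover. ∎

## D Ordinal Objectives

### D.1 From Scores to Rankings

We first construct the three orders in which the clusters appear.

**Lemma 11.** *Let $h\ge1$ be an integer and $N=3h^2+3h+1$. In time polynomial in $h$, one can construct a set $\mathcal K$ and bijections $\sigma_1,\sigma_2,\sigma_3:\mathcal K\to\{0,\dots,3N-1\}$ such that:*

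- *(a) for all distinct $x,y\in\mathcal K$, some $i$ has $\sigma_i(x)-\sigma_i(y)\ge h-1$;*
- *(b) every $x\in\mathcal K$ has $\sigma_i(x)<N$ for some $i$, and $\sigma_{i'}(x)\ge2N$ for some $i'$.*

*Proof.* Read indices modulo three. The hexagon

$$H=\{v\in\mathbb Z^3:v_1+v_2+v_3=0,\ \|v\|_\infty\le h\}$$

has $N$ points. Let $\mu_i(v)\in\{0,\dots,N-1\}$ be the position of $v$ when $H$ is sorted lexicographically by $(v_i,v_{i+1})$. On the *level* $v_i=\ell$, the coordinate $v_{i+1}$ runs through the integers from $a_\ell=\max(-h,-h-\ell)$ to $b_\ell=\min(h,h-\ell)$. Every level has at least $h+1$ points, and $a_{\ell+1}\le a_\ell$.

For distinct $v,w\in H$, choose $i$ maximizing $v_i-w_i$. This maximum is at least one. If it is at least two, a whole level lies between $w$ and $v$, so $\mu_i(v)-\mu_i(w)\ge h+2$. If it equals one, then $v_{i+1}-w_{i+1}\ge-2$, because the three differences sum to zero. With $\ell=w_i$, we get

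$$\mu_i(v)-\mu_i(w)=(b_\ell-w_{i+1}+1)+(v_{i+1}-a_{\ell+1})\ge(b_\ell-a_\ell+1)-2\ge h-1 .$$

Now take three copies of the hexagon. Let $\mathcal K=H\times\{0,1,2\}$ and

$$\sigma_i(v,j)=\mu_i(v)+N\cdot\big((i+j)\bmod3\big).$$

These maps are bijections and satisfy (b). We have just shown (a) for two points of the same copy.

Consider $(v,j)$ and $(w,j')$ with $j\ne j'$. The differences between their multipliers of $N$ are, in some order, either $(2,-1,-1)$ or $(1,1,-2)$. In the first case, some lead exceeds $N$. In the second case, consider the two indices with difference one. The corresponding coordinates of $v$ sum to at least $-h$, so one of them satisfies $v_i>-h$. Then $\mu_i(v)\ge h+1$, and $\sigma_i(v,j)-\sigma_i(w,j')\ge N+(h+1)-(N-1)>h-1$. ∎

**Proof of Theorem 5.** Let $m=|P|$, $L=dMm$, and $\beta=Mmr$. Apply Lemma 11 with the least $h$ satisfying $(h-2)r\ge dR$ and $Nr\ge d(W+2R)$. Then $c=3N=O(W/r+R^2/r^2)$, and

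$$d\beta=Lr,\qquad(h-2)\beta\ge LR,\qquad N\beta\ge L(W+2R).\tag{1}$$

Put $\sigma_i=\sigma_3$ for $i>3$. For each $x\in\mathcal K$, create a cluster of $\beta$ alternatives $(x,b)$ with $0\le b<\beta$. For each $p\in P$, create an alternative $\hat p$. Assign integer *keys*

$$\begin{aligned}
g_1(x,b)&=\beta\sigma_1(x)+\beta-1-b,\\
g_i(x,b)&=\beta\sigma_i(x)+b&&(2\le i\le d),\\
g_i(\hat p)&=N\beta+LR+Lp_i&&(1\le i\le d).
\end{aligned}$$

The key vectors have the following properties.

- Among the alternatives $\hat p$, all differences are those of $P$ multiplied by $L$.
- Within a cluster, distances are at most $d\beta=Lr$, and objectives 1 and 2 order the members oppositely.
- For distinct $x,y\in\mathcal K$, Lemma 11(a) gives an objective in which each $(x,b)$ leads each $(y,b')$ by at least $(h-2)\beta\ge LR$.
- By (1), all keys of $\hat p$ lie in $[N\beta+LR,\ 2N\beta-LR]$. By Lemma 11(b), each cluster member has one key below $N\beta$ and one key of at least $2N\beta$. So it leads $\hat p$ by at least $LR$ in one objective, and trails $\hat p$ by at least $LR$ in another.

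Thus the key vectors form a front and satisfy conditions 1–3 with $\delta$ replaced by zero.

Let objective $i$ rank all $m+c\beta$ alternatives by increasing key $g_i$, with ties broken arbitrarily. Strict leads are preserved, so the rank vectors form a ranking instance $A$.

In each objective, the cluster members use every key in $\{0,\dots,3N\beta-1\}$ exactly once, and all other keys lie in this range too. An alternative with key $g$ therefore has rank between $g+1$ and $g+1+m$. Passing from keys to ranks thus changes each coordinate difference by at most $m$. It changes both distances by at most $dm=L\delta$, which gives conditions 1–3. The construction takes polynomial time. ∎

**Corollary 12.** *In the setting of Theorem 5, the following conversions take polynomial time.*

- *(a) For $I_C$ and $I_{DC}$, a $k$-slate of $P$ of value at most $r$ yields a $(k+c)$-slate of $A$ of value at most $L(r+\delta)$. A $(k+c)$-slate of $A$ of value below $L(R-\delta)$ yields a $k$-slate of $P$ of value below $R$.*
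- *(b) For $I_U$, a $k$-slate of $P$ of value at least $R$ yields a $(k+c)$-slate of $A$ of value at least $L(R-\delta)$. A $(k+c)$-slate of $A$ of value above $L(r+\delta)$ yields a $k$-slate of $P$ of value above $r$.*

*Proof.* To pass from $P$ to $A$, add one member of each cluster and apply conditions 1–3.

For the other direction of (a), condition 3 implies that each part is covered from within. Every cluster thus contains a selected alternative, so at most $k$ alternatives $\hat p$ are selected. By condition 1, the corresponding points have value below $R$ in $P$, and we pad them to size $k$.

For the other direction of (b), condition 2 allows at most one selected alternative per cluster. So at least $k$ alternatives $\hat p$ are selected. Keep $k$ of them and apply condition 1. ∎

### D.2 Consequences

**Proof of Theorem 6.** Take an instance $(P,k)$ from Lemma 1. Translate $P$ to nonnegative coordinates and append $d-3$ zeros. All points have the same coordinate sum, so $P$ is a front.

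If the graph has a dominating set of size $k$, some slate has $I_{DC}\le1$ and $I_C\le2$. Otherwise every slate has $I_{DC}\ge2$ and $I_C\ge4$. If the graph has an independent set of size $k$, some slate has $I_U\ge4$. Otherwise every slate has $I_U\le2$.

Apply Theorem 5 with $(r,R)=(1,2)$ for directed coverage, and with $(r,R)=(2,4)$ for the other two measures. By Corollary 12, it is NP-hard to distinguish ranking instances with optimum at most $L(r+\delta)$ from those with optimum at least $L(R-\delta)$. For a sufficiently large constant $M$, the ratio of these values exceeds $2-\varepsilon$. ∎

**Proof of Theorem 7.** Take an instance from Appendix C with threshold $\theta$. Apply Theorem 5 with $M=3$. Use $(r,R)=(\theta,\theta+1)$ for the two coverage measures, and $(r,R)=(\theta-1,\theta)$ for uniformity.

All distances in $P$ are integers, and $r+\delta<R-\delta$. By Corollary 12, the optimum of the ranking instance therefore decides the original instance. By $(*)$, the reduction takes polynomial time and $c=O(k)$. The new slate size is $k+c=\Theta(k)$, so both lower bounds carry over. ∎

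**Proof of Proposition 8.** Assume $\varepsilon<1$. Let $P$ be a front with $m>k$ points and optimum $v>0$. We try all $O(m^2)$ possible values of $v$ and return the best slate found, so we may assume that $v$ is known.

Let $J$ be a large integer constant and $\eta=v/(Jdm)$. In each coordinate, move the smallest value to zero, and replace every gap $g$ between consecutive distinct values by $\lceil\min(g,(\alpha+1)v)/\eta\rceil$. This preserves all coordinate orders. It gives a front $P'$ with polynomially bounded integer coordinates. A Manhattan or directed distance $\lambda$ in $P$ becomes a distance $\lambda'$ in $P'$ with

$$\min(\lambda,(\alpha+1)v)\le\eta\lambda'\le\lambda+v/J.\tag{2}$$

We apply Theorem 5 to $P'$ with $M=1$ and run the given algorithm with slate size $k+c$.

For the two coverage measures, use $r=(J+1)dm$ and $R=\lceil\alpha(r+1)\rceil+2$. By (2), the optimum of $P'$ is at most $r$. By Corollary 12, the algorithm returns a slate of value at most $\alpha L(r+1)<L(R-1)$, which yields a slate of $P'$ of value below $R$. For large $J$,

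$$\eta R\le\Big(\alpha+\frac{2\alpha+3}{J}\Big)v<(\alpha+\varepsilon)v .$$

By (2), this slate has value below $(\alpha+\varepsilon)v$ in $P$.

For uniformity, use $R=Jdm$ and $r=\lceil(R-1)/\alpha\rceil-2$, which is positive for large $J$. By (2), the optimum of $P'$ is at least $R$. By Corollary 12, the algorithm returns a slate of value at least $L(R-1)/\alpha>L(r+1)$, which yields a slate of $P'$ of value above $r$. By (2), its value in $P$ is at least $\eta r-v/J\ge(1/\alpha-4/J)v$. For large $J$, this is at least $v/(\alpha+\varepsilon)$. ∎
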